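# Uniform global convergence bounds for projected Newton–Krylov methods on polynomial and other tame systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Implicit discretizations of reacting flows lead to stiff nonlinear systems whose solutions must lie in a convex set. Chen and Vuik globalized the projected Newton–Krylov method for such systems with projected gradient steps, and proved that its accumulation points are stationary. We make this theorem quantitative and uniform over tame (o-minimally definable) families of problems, such as all polynomial systems of a given size and degree on boxes.

Consider a ball of radius $R$ in which the gradient of the merit function is bounded by $\Lambda R$ at feasible points, with $\Lambda\ge1$. The gradient steps of the unchanged method inside this ball have total length $O(R\sqrt\Lambda)$, and $O(R\ln 2\Lambda)$ under box constraints. If the Jacobian is locally Lipschitz, only $O(1/\varepsilon)$ iterates in the ball have a stationarity residual above $\varepsilon$. All three orders are attained. For locally Lipschitz Jacobians we also give a modified line search, whose length bound covers all steps of a run contained in the ball and does not depend on the stiffness $\Lambda$. For systems of degree $D$ on boxes in $\mathbb R^n$, the constants are $D^{O(n)}$, and exponential growth in $n$ is unavoidable when $D\ge4$.

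KEY WORDS: constrained nonlinear equations; projected Newton–Krylov method; global convergence; path length; stiffness; o-minimal structure

## 1. INTRODUCTION

Each implicit time step in the simulation of a reacting flow requires the solution of a nonlinear system for concentrations, which must stay nonnegative. The grid and the reaction mechanism fix the form of this system, while the rate constants and the time step range over many orders of magnitude. It is therefore natural to look for convergence guarantees that depend on the form of the equations, and as little as possible on their coefficients.

We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F$ is a continuously differentiable map from an open set containing $\Omega$ to $\mathbb R^n$. The associated least-squares problem is

$$\min\ \Theta(x)=\tfrac12\|F(x)\|^2,\qquad x\in\Omega. \tag{2}$$

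Van Veldhuizen, Vuik and Kleijn [2] solved such systems by projecting inexact Newton steps onto $\Omega$. These steps need not decrease $\Theta$. Chen and Vuik [1] therefore added a projected gradient step as a fallback, a device also used for Levenberg–Marquardt methods in [3]. Their global theorem [1, Theorem 4] states that every accumulation point is stationary for (2), and solves (1) if Newton steps are eventually always accepted. It does not say how far the iterates travel, or how many of them are far from stationarity.

Several lines of work bear on these questions. The Kurdyka–Łojasiewicz inequality gives convergence of the whole sequence for unconstrained descent methods [4], and for projected and proximal gradient methods with a Lipschitz [5] or locally Lipschitz [6] gradient. The resulting length estimates involve a desingularizing function of the individual problem. For unconstrained gradient flows, Kurdyka [7] obtained length bounds that are uniform in the starting point. D'Acunto and Kurdyka [8] made them uniform over definable families and explicit for polynomials, and theirs is the result closest to ours.

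For discrete gradient iterations, length bounds are known under convexity or Polyak–Łojasiewicz assumptions [9, 10]. Josz [11] proved a length formula, and an $o(1/k)$ rate for the smallest gradient norm, for a fixed definable function with locally Lipschitz gradient, no constraints and sufficiently small steps. For (2) itself, Marumo, Okuno and Takeda [12, 13] obtained dimension-free $O(\varepsilon^{-2})$ complexity bounds.

We prove bounds that are uniform over a tame family of problems (Definition 2). They allow constraints, long line search steps, and any interleaving with Newton steps. In a ball of radius $R$, with the stiffness $\Lambda$ defined in (7), they are as follows.

* For the method of [1], the gradient steps have total length $O(R\sqrt\Lambda)$. On boxes this improves to $O(R\ln2\Lambda)$, and a similar bound holds on polyhedra. Both orders are attained, so curved and polyhedral constraints behave differently.
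* If $F'$ is locally Lipschitz, the stationarity residuals of the same method are summable in the ball. This gives an $O(1/\varepsilon)$ iteration bound, with linear dependence on $\Lambda$ and on the Lipschitz constant of $\nabla\Theta$.
* If $F'$ is locally Lipschitz, a modified line search gives a bound on the length of the entire path that involves no coefficient of the problem. Local superlinear convergence is retained.

The constants must grow exponentially with $n$. For large $n$, our iteration bound therefore improves on those of [12, 13] only when $\varepsilon$ is very small.

Section 2 states the methods and proves the bounds. Section 3 gives test problems that show their sharpness, and Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal P$ is the projection onto $\Omega$, and $\mathcal N(x)$ is the normal cone of $\Omega$ at $x$. A point $x\in\Omega$ is stationary if $-\nabla\Theta(x)\in\mathcal N(x)$. We write $\log_2^+=\max\{0,\log_2\}$, and a dot denotes the derivative along a curve.

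## 2. FEASIBLE PROJECTED NEWTON–KRYLOV METHODS AND UNIFORM BOUNDS

For $x\in\Omega$ and $\lambda>0$, define the projected gradient step, its predicted decrease, and the stationarity residual by

$$p(x,\lambda)=\mathcal P(x-\lambda\nabla\Theta(x))-x,\qquad \Delta(x,\lambda)=-\nabla\Theta(x)^\top p(x,\lambda),\qquad \chi(x)=\|p(x,1)\|.$$

**Algorithm 1** (Chen and Vuik [1]). Choose $x^0\in\Omega$, numbers $t,\sigma,\lambda_0\in(0,1)$ and $\eta_{\max}\in[0,1)$, and $j_{\max}\in\mathbb N$. For $k=0,1,\dots$, stop if $x^k$ is stationary, and otherwise proceed as follows.

1. *Newton step.* If the Krylov solver returns $d^k$ and $\eta_k\in[0,\eta_{\max}]$ with
$$\|F(x^k)+F'(x^k)d^k\|\le\eta_k\|F(x^k)\|, \tag{3}$$
try $\lambda=1,\lambda_0,\dots,\lambda_0^{j_{\max}}$. Take as $x^{k+1}$ the first point $y=\mathcal P(x^k+\lambda d^k)$ with
$$\|F(y)\|\le(1-t\lambda(1-\eta_k))\|F(x^k)\|. \tag{4}$$
2. *Gradient step.* If no Newton step was accepted, try $\lambda=1,\lambda_0,\lambda_0^2,\dots$. Take as $x^{k+1}$ the first point $y=x^k+p(x^k,\lambda)$ with
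$$\Theta(y)\le\Theta(x^k)-\sigma\Delta(x^k,\lambda), \tag{5}$$
and denote the accepted step size by $\lambda^{(k)}$.

We count a failed Newton search and the following gradient step as one iteration. The number of trials in step 2 is not capped, in agreement with the convergence proof in [1]. Put

$$\theta_k=\Theta(x^k),\qquad \delta_k=\theta_k-\theta_{k+1},\qquad \ell_k=\|x^{k+1}-x^k\|.$$

Every Newton step satisfies

$$\|F(x^{k+1})\|\le\kappa\|F(x^k)\|,\qquad \kappa=1-t\lambda_0^{j_{\max}}(1-\eta_{\max})<1. \tag{6}$$

We begin with standard properties of the projection.

**Lemma 1** (see [14, Lemmas 2.1 and 2.2])
Let $x\in\Omega$, $g=\nabla\Theta(x)$, $p=p(x,\lambda)$ and $\Delta=\Delta(x,\lambda)$.

(a) The vector $\nu=-g-p/\lambda$ lies in $\mathcal N(x+p)$, and $\|\nu\|\le\|g\|$. Moreover, $\|p\|\le\lambda\|g\|$ and $\|p\|^2\le\lambda\Delta$, and $p=0$ exactly when $x$ is stationary.

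(b) As functions of $\lambda$, $\|p\|/\lambda$ is nonincreasing and $\Delta$ is nondecreasing.

(c) If $y(\cdot)$ is a differentiable curve in $\Omega$ on an open interval, then $\dot y(\theta)$ is orthogonal to $\mathcal N(y(\theta))$.

*Proof*
Part (a) follows from the definition of $\mathcal P$, its variational characterization and its nonexpansiveness. The first claim in (b) is [14, Lemma 2.2], and the second follows from the monotonicity of $\mathcal P$. For (c), if $\nu\in\mathcal N(y(\theta))$, then $\nu^\top y(\cdot)$ has a maximum at $\theta$. □

In particular, $\Delta(x,\lambda)\ge\chi(x)\|p(x,\lambda)\|$ for $\lambda\le1$. The Taylor remainder of $\Theta$ is $o(\|p\|)$, so step 2 terminates, and $\delta_k>0$ in every iteration.

We next specify the class of problems. An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^N$, called *definable* sets. It contains the semialgebraic sets, it is closed under first-order definitions, and its subsets of $\mathbb R$ are finite unions of points and intervals. Definable sets are Borel. We use the following facts; see [15] for the first two and [16, Theorem 14.16] for the third.

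* *Monotonicity.* Call $\theta$ *regular* for a function of one variable if, on some open interval around $\theta$, the function is defined and $C^1$ with a derivative of constant sign ($+$, $-$ or $0$). For a definable function, all but finitely many points of the domain are regular.
* *Uniform finiteness.* The finite members of a definable family of sets have bounded cardinality.
* *Quantifier elimination.* Take a quantifier-free formula with $s$ polynomials of degree at most $e\ge2$ in $k+l$ variables, and quantify $k$ of them existentially. The result is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(se)^{O(k(l+1))}$.

**Definition 2**
A family of problems $(F_\pi,\Omega_\pi)$ of the form (1), indexed by $\pi\in\Pi\subseteq\mathbb R^q$, is *tame* if the set
$$\{(\pi,x,F_\pi(x),F_\pi'(x)):\pi\in\Pi,\ x\in\Omega_\pi\}$$
is definable in some o-minimal structure.

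The main example is the family $\mathcal F(n,m,D)$, where $D\ge2$. It consists of all problems in which $F$ is polynomial of degree at most $D$ and $\Omega=\{x:c_i(x)\le0,\ i=1,\dots,m\}$. Here the $c_i$ are convex polynomials of degree at most $D$ that are all affine or are all negative at some common point. This covers mass-action kinetics on boxes. By Wilkie's theorem [17], tame families may also contain exponentials and real powers, so Arrhenius laws with variable activation energies are covered as well.

Fix a problem and a closed ball $B$ of radius $R>0$ that meets $\Omega$. We measure stiffness by

$$\Lambda=\max\Big\{1,\ \frac1R\max_{x\in\Omega\cap B}\|\nabla\Theta(x)\|\Big\}. \tag{7}$$

By convexity, $\Theta(\Omega\cap B)$ is an interval of length at most $2R^2\Lambda$.

Following the talweg method of [7, 8], we select a worst point on each level of $\Theta$ and study the resulting curve. The next lemma is a quantitative form of definable choice.

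**Lemma 3**
For every definable family of sets $Z$, with points written as $(\theta,\mu,z)\in\mathbb R\times\mathbb R\times\mathbb R^{N_0}$, there is a number $K$ with the following property. Let $Z$ be a compact member, let $T$ be its projection onto the $\theta$-axis, and put
$$\mu(\theta)=\max\{\mu:(\theta,\mu,z)\in Z\text{ for some }z\}.$$
Then $T$ is a disjoint union of at most $K$ points and open intervals. On each of these intervals there is a map $z(\cdot)$ with $(\theta,\mu(\theta),z(\theta))\in Z$, such that $\mu(\cdot)$ and all coordinates of $z(\cdot)$ are $C^1$ and monotone.

Suppose, moreover, that $Z$ is a coordinate projection of the solution set of at most $N$ polynomial equations and weak inequalities, of degree at most $e\ge2$, in $N$ variables. Then one can take $K=e^{O(N)}$.

*Proof*
For $\theta\in T$, the set $Y_\theta=\{z:(\theta,\mu(\theta),z)\in Z\}$ is nonempty and compact. Its support function is differentiable almost everywhere, so $v^\top z$ has a unique maximizer on $Y_\theta$ for almost every $v$. By Fubini's theorem we can fix $v$ so that uniqueness holds for almost every $\theta\in T$. The exceptional set of $\theta$ is definable and null, hence finite.

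Let $z_i(\theta)$ be the largest $i$th coordinate of a maximizer. Let $E_i$ consist of those $\theta\in T$ at which two maximizers have different $i$th coordinates, together with those that are not regular for $\mu(\cdot)$ or not regular for $z_i(\cdot)$. This set is finite. It is obtained from

$$W_i=\{(\theta,\mu,v^\top z,z_i):(\theta,\mu,z)\in Z\}\subset\mathbb R^4$$

by one fixed first-order formula, which does not depend on $Z$ or $N_0$.

Put $E=\bigcup_iE_i$. The set $T\setminus E$ is open, and its components are intervals with endpoints in $E$. On each component, $z(\theta)$ is the unique maximizer and has the required properties. Thus $2|E|$ pieces suffice. Uniform finiteness, with $v$ as an additional parameter, bounds $|E|$ over the family.

In the polynomial case, turn each inequality into an equation with a squared slack variable, and add the squares of all equations. Then $W_i$ is described by one equation of degree at most $2e$, with four free variables and $O(N)$ existentially quantified ones. It therefore has a quantifier-free description in which the number and the degrees of the polynomials are at most $S=e^{O(N)}$. Passing from $W_i$ to $E_i$ eliminates a fixed number of quantifiers in a fixed number of variables, and so replaces $S$ by $S^{O(1)}$. Every point of the finite set $E_i$ is a root of a nonzero polynomial in its description. Hence $|E|\le NS^{O(1)}=e^{O(N)}$. □

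We shall apply Lemma 3 to the three sets (9), (12) and (19) below. For a tame family, these sets form definable families, with the ball and all auxiliary numbers as additional parameters. Hence **one number $K$ serves for all of them**. It depends only on the family and, in (12), on the number $m$ of inequalities.

For $\mathcal F(n,m,D)$, the normal cone at $y\in\Omega$ is

$$\mathcal N(y)=\Big\{\sum_i\alpha_i\nabla c_i(y):\ \alpha_i\ge0,\ \alpha_ic_i(y)=0\Big\},$$

and $y=\mathcal P(u)$ means that $y\in\Omega$ and $u-y\in\mathcal N(y)$. The second part of Lemma 3 then applies to all three sets with $N=O(n+m)$ and $e=3D$, which gives

$$K\le D^{O(n+m)}. \tag{8}$$

Call $\mu:T\to[0,\infty)$ a *$K$-weight* if $T\subseteq\Theta(\Omega\cap B)$ is a disjoint union of at most $K$ points and open intervals, and $\mu$ is monotone on each of these pieces. The next lemma compares sums over iterations with the integral of a weight. It has to account for steps that cross many scales of $\Theta$ at once, which do not occur for flows.

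**Lemma 4**
Let $\mu$ be a $K$-weight, $\rho\in(0,1]$ and $\hat\lambda>0$. Suppose that, for $k$ in a finite set $I$ of iterations, $\theta_k\in T$ and
$$0\le w_k\le\min\Big\{\frac{\mu(\theta_k)\delta_k}{\rho},\ \sqrt{\frac{\hat\lambda\delta_k}{\rho}},\ 2R\Big\}.$$
Then
$$\sum_{k\in I}w_k\le\frac2\rho\Big(\int_T\mu+KR\big(7+\log_2^+(\hat\lambda\Lambda)\big)\Big).$$

*Proof*
Fix a piece $J$ and consider the indices $k\in I$ with $\theta_k\in J$. The last of them contributes at most $2R$. If there are others, then $J=(a,b)$ is an interval, and $\theta_{k+1}\in J$ for each of them.

If $\mu$ is nonincreasing on $J$, then $\mu(\theta_k)\delta_k\le\int_{\theta_{k+1}}^{\theta_k}\mu$. These indices therefore contribute at most $\rho^{-1}\int_J\mu$.

Suppose that $\mu$ is nondecreasing, and put $s_k=b-\theta_k$. If $s_{k+1}\le2s_k$, then
$$\mu(\theta_k)\delta_k\le\int_{s_k}^{s_{k+1}}\mu(b-s/2)\,ds,$$
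so such indices contribute at most $2\rho^{-1}\int_J\mu$ in total.

Number the indices with $s_{k+1}>2s_k$ backwards by $j=0,1,\dots$. The $j$th has $\delta_k\le s_{k+1}\le2^{-j}\cdot2R^2\Lambda$. With $Q=\hat\lambda\Lambda/\rho$, they contribute at most
$$2R\sum_{j\ge0}\min\{1,\sqrt{2^{-j}Q}\}\le2R(5+\log_2^+Q).$$
Finally, use $\log_2^+Q\le\log_2^+(\hat\lambda\Lambda)+1/\rho$ and sum over the pieces. □

We now construct two weights. The first applies to every convex set in the family. It comes from differentiating the predicted decrease along the selected curve.

**Lemma 5**
Let the problem belong to a tame family, and let $0<\bar\lambda\le1/\Lambda$. Take finitely many pairs $(x,\lambda)$ with $x\in\Omega\cap B$ nonstationary and $0<\lambda\le\bar\lambda$. There is a $K$-weight $\mu$ such that
$$\mu(\Theta(x))\ge\sqrt{\lambda/\Delta(x,\lambda)}\quad\text{for these pairs},\qquad\int_T\mu\le8nKR.$$

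*Proof*
For $\epsilon>0$, let $Z$ consist of all $(\theta,\mu,z)$, with $z=(x,y,g,\lambda,r)$, such that

$$\begin{gathered}x\in\Omega\cap B,\quad\theta=\Theta(x),\quad g=\nabla\Theta(x),\quad\epsilon\le\lambda\le\bar\lambda,\quad y=\mathcal P(x-\lambda g),\\ r\ge\epsilon,\quad r^2=g^\top(x-y),\quad\mu\ge0,\quad\mu^2r^2=\lambda.\end{gathered} \tag{9}$$

This set is compact. For small $\epsilon$, each of the given pairs determines a point of $Z$. Lemma 3 thus gives a $K$-weight with the first property.

Consider the selected curve on one interval $J$, and put $p=y-x$. Differentiating $\Theta(x(\theta))=\theta$ gives $g^\top\dot x=1$. Lemma 1(a) and (c) give $(g+p/\lambda)^\top\dot y=0$. Differentiating $r^2=g^\top(x-y)$ therefore yields

$$1=2r\dot r+p^\top\dot g-\frac{p^\top\dot y}{\lambda}. \tag{10}$$

Multiply by $\mu=\sqrt\lambda/r$ and use $\|p\|\le\sqrt\lambda\,r$ to obtain
$$\mu\le2\sqrt{\bar\lambda}\,|\dot r|+\bar\lambda\|\dot g\|+\|\dot y\|.$$

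We have $\bar\lambda\|g\|\le R$. By Lemma 1(a), it follows that $0\le\sqrt{\bar\lambda}\,r\le R$ and that $y$ stays in a ball of radius $2R$. Each coordinate is monotone, so the integral of its absolute derivative is the length of its range. Hence
$$\int_J\mu\le2R+2nR+4nR\le8nR.$$
Summing over the intervals completes the proof. □

The second weight is for polyhedra. Let

$$\Omega=\{x:a_i^\top x\le b_i,\ i=1,\dots,m\},\qquad\|a_i\|=1. \tag{11}$$

Choose $H\ge1$ so that, for every $y\in\Omega$, each $\nu\in\mathcal N(y)$ can be written as $\sum_i\alpha_ia_i$, using only constraints active at $y$ and with $0\le\alpha_i\le H\|\nu\|$. Such an $H$ exists because, by Carathéodory's theorem, linearly independent normals suffice. For boxes, including the nonnegative orthant, one can take $H=1$.

**Lemma 6**
Let the problem belong to a tame family, and let $\Omega$ have the form (11). Take finitely many pairs $(x,\lambda)$ with $x\in\Omega\cap B$ nonstationary, $0<\lambda\le1$ and $x+p(x,\lambda)\in B$. There is a $K$-weight $\mu$ such that
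$$\mu(\Theta(x))\ge\frac{\|p(x,\lambda)\|}{\Delta(x,\lambda)}\quad\text{for these pairs},\qquad\int_T\mu\le2KR\big(n+m+m\ln(2H\Lambda)\big).$$

*Proof*
Apply Lemma 3, with small $\epsilon>0$ and $z=(x,y,g,\lambda,s_1,\dots,s_m)$, to the set given by

$$\begin{gathered}x,y\in\Omega\cap B,\quad\theta=\Theta(x),\quad g=\nabla\Theta(x),\quad\epsilon\le\lambda\le1,\quad y=\mathcal P(x-\lambda g),\\ \|y-x\|^2\ge\epsilon,\quad s_i=b_i-a_i^\top x,\quad\mu\ge0,\quad\mu^2\big(g^\top(x-y)\big)^2=\|y-x\|^2.\end{gathered} \tag{12}$$

It is compact because $g^\top(x-y)\ge\epsilon$. The first property follows as before.

At a point of the selected curve, put $p=y-x$ and $\Delta=-g^\top p$. By Lemma 1(a),
$$-g-p/\lambda=\sum_i\alpha_ia_i,\qquad0\le\alpha_i\le H\Lambda R,$$
where $\alpha_i=0$ unless constraint $i$ is active at $y$. For an active constraint, $a_i^\top p=s_i$. Taking inner products with $p$ and with $\dot x$ gives
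$$\Delta=\frac{\|p\|^2}{\lambda}+\sum_i\alpha_is_i,\qquad1=g^\top\dot x=-\frac{p^\top\dot x}{\lambda}+\sum_i\alpha_i\dot s_i.$$
Multiplying the second identity by $\mu=\|p\|/\Delta$, we find

$$\mu\le\|\dot x\|+\sum_i\alpha_i\mu\,|\dot s_i|. \tag{13}$$

Where $s_i=0$ we have $\dot s_i=0$, since $s_i$ is nonnegative. Where $s_i>0$, the formula for $\Delta$ and the arithmetic–geometric mean inequality give
$$\alpha_i\mu\le\frac{\alpha_i\|p\|}{\|p\|^2+\alpha_is_i}\le\omega(s_i),\qquad\omega(s)=\min\Big\{\frac{2R}{s},\ \sqrt{\frac{H\Lambda R}{s}}\Big\}.$$

On an interval $J$, the function $s_i$ is monotone and its range has length at most $2R$. Since $\omega$ is decreasing, the $i$th term of (13) has integral at most
$$\int_0^{2R}\omega(s)\,ds\le2R+2R\ln(2H\Lambda),$$
as one sees by splitting the integral at $s=R/(H\Lambda)$. Also $\int_J\|\dot x\|\le2nR$. Summing over the intervals proves the bound. □

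We can now prove the main result for the unchanged method.

**Theorem 7**
For every tame family there is a constant $C$, depending only on the family and, in (b), on $m$, such that the following holds. Take any problem in the family, any run of Algorithm 1, and any closed ball $B$ of radius $R$ that meets $\Omega$. Let $G$ be the set of gradient iterations with $x^k,x^{k+1}\in B$.

(a) The gradient steps satisfy
$$\sum_{k\in G}\|x^{k+1}-x^k\|\le\frac C\sigma\,R\sqrt\Lambda. \tag{14}$$

(b) If $\Omega$ is the polyhedron (11), then
$$\sum_{k\in G}\|x^{k+1}-x^k\|\le\frac C\sigma\,R\ln(2H\Lambda). \tag{15}$$

(c) Let $2B$ be the concentric ball of radius $2R$. If $\nabla\Theta$ is $L$-Lipschitz on $\Omega\cap2B$, then, summing over iterations of both kinds,
$$\sum_{k:\,x^k\in B}\chi(x^k)\le\frac{C\,R\,(\Lambda+L)}{\sigma(1-\sigma)(1-\kappa)\lambda_0}. \tag{16}$$
In particular, the number of iterates in $B$ with $\chi(x^k)>\varepsilon$ is at most $1/\varepsilon$ times the right-hand side.

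For $\mathcal F(n,m,D)$ one can take $C=D^{c(n+m)}$, where $c$ is an absolute constant.

*Proof*
It suffices to bound each sum over an arbitrary finite set of iterations. For $k\in G$, put $\Delta_k=\Delta(x^k,\lambda^{(k)})$. By (5) and Lemma 1(a),

$$\Delta_k\le\frac{\delta_k}{\sigma},\qquad\ell_k\le\sqrt{\lambda^{(k)}\Delta_k}\le\sqrt{\delta_k/\sigma},\qquad\ell_k\le2R. \tag{17}$$

(a) Apply Lemma 5 with $\bar\lambda=1/\Lambda$ to the pairs $(x^k,\tilde\lambda_k)$, where $\tilde\lambda_k=\min\{\lambda^{(k)},1/\Lambda\}$. We have $\lambda^{(k)}\le\Lambda\tilde\lambda_k$, and Lemma 1(b) gives $\Delta_k\ge\Delta(x^k,\tilde\lambda_k)$. Therefore
$$\ell_k\le\sqrt{\lambda^{(k)}/\Delta_k}\;\Delta_k\le\sqrt\Lambda\,\mu(\theta_k)\,\delta_k/\sigma.$$
By (17), Lemma 4 applies to the weight $\sqrt\Lambda\,\mu$ with $\rho=\sigma$ and $\hat\lambda=1$. It gives
$$\sum\ell_k\le\frac{2KR}{\sigma}\big(8n\sqrt\Lambda+7+\log_2\Lambda\big),$$
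which implies (14).

(b) Lemma 6, applied to the pairs $(x^k,\lambda^{(k)})$, gives $\ell_k\le\mu(\theta_k)\delta_k/\sigma$. By (17) and Lemma 4,
$$\sum\ell_k\le\frac{2KR}{\sigma}\big(2n+2m+2m\ln(2H\Lambda)+7+\log_2\Lambda\big),$$
which implies (15).

(c) Put $\bar\lambda=\lambda_0(1-\sigma)/(\Lambda+L)$, and let $x^k\in B$ be nonstationary. For $\lambda\le\bar\lambda/\lambda_0$ we have $\|p(x^k,\lambda)\|\le R$, so the trial point lies in $2B$. The Lipschitz condition and Lemma 1(a) then give

$$\Theta(x^k+p(x^k,\lambda))\le\theta_k-\big(1-\tfrac12L\lambda\big)\Delta(x^k,\lambda)\le\theta_k-\sigma\Delta(x^k,\lambda). \tag{18}$$

Write $\bar\Delta_k=\Delta(x^k,\bar\lambda)$. In a gradient iteration, (18) implies $\lambda^{(k)}\ge\bar\lambda$, and hence $\delta_k\ge\sigma\bar\Delta_k$. In a Newton iteration, (6) gives $\delta_k\ge(1-\kappa)\theta_k$, while (18) and $\Theta\ge0$ give $\theta_k\ge\sigma\bar\Delta_k$. In both cases,
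$$\delta_k\ge\rho\bar\Delta_k,\qquad\rho=\sigma(1-\kappa).$$

Let $w_k=(\bar\lambda\bar\Delta_k)^{1/2}$, and let $\mu$ be the weight of Lemma 5 for the pairs $(x^k,\bar\lambda)$. Then
$$w_k\le\mu(\theta_k)\delta_k/\rho,\qquad w_k\le\sqrt{\bar\lambda\delta_k/\rho},\qquad w_k\le\bar\lambda\|\nabla\Theta(x^k)\|\le R.$$
Since $\bar\lambda\Lambda\le1$, Lemma 4 with $\hat\lambda=\bar\lambda$ gives $\sum w_k\le2KR(8n+7)/\rho$. By Lemma 1,
$$\chi(x^k)\le\|p(x^k,\bar\lambda)\|/\bar\lambda\le w_k/\bar\lambda,$$
and (16) follows.

In all three parts, $C$ is at most an absolute multiple of $nK$ or $(n+m)K$. The last assertion therefore follows from (8). □

Two defects of Algorithm 1 remain, and Section 3 shows that both really occur. The length of its gradient steps grows with the stiffness, and its Newton steps can have infinite total length in a bounded set. The following variant removes both.

**Algorithm 2.** Choose also $M>0$, and put $M_k=M(\|F(x^k)\|/\|F(x^0)\|)^{1/2}$. Run Algorithm 1 with three changes.

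1. A trial point $y$ of either kind must also satisfy $\|y-x^k\|\le M_k$.
2. A gradient trial point must also satisfy $\lambda\|\nabla\Theta(y)-\nabla\Theta(x^k)\|\le\|y-x^k\|$.
3. The gradient search starts at $\min\{1,\lambda_{\rm old}/\lambda_0\}$ instead of $1$. Here $\lambda_{\rm old}$ is the most recently accepted gradient step size, and is initially $1$.

A local curvature condition and a limit on step size growth are familiar from adaptive gradient methods; see, for example, [18]. No constant of the problem needs to be known.

**Theorem 8**
Assume that $F'$ is locally Lipschitz. Then Algorithm 2 is well defined and has the following properties.

(a) Every accumulation point is stationary. If infinitely many Newton steps are accepted, then $F(x^k)\to0$.

(b) Suppose that the problem belongs to a tame family and that $x^0,\dots,x^N$ lie in a closed ball of radius $R$. Then
$$\sum_{k<N}\|x^{k+1}-x^k\|\le\frac{CR}{\sigma\lambda_0}+\frac{3M}{1-\sqrt\kappa}.$$
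The constant $C$ depends only on the family, and can be taken as $D^{c(n+m)}$ for $\mathcal F(n,m,D)$. In particular, every bounded infinite run converges to a stationary point.

(c) If an accumulation point $x^*$ satisfies $F(x^*)=0$ and $F'(x^*)$ is nonsingular, then $x^k\to x^*$. If, moreover, (3) is achieved for all large $k$ with $\eta_k\to0$, then full Newton steps are eventually accepted and the convergence is Q-superlinear.

*Proof*
On a compact subset of $\Omega$ that contains no zero of $F$, the numbers $M_k$ are bounded away from zero. By local Lipschitz continuity, there is then a $\underline\lambda>0$ such that every gradient trial from this set with $\lambda\le\underline\lambda$ passes all tests. Thus the algorithm is well defined.

(a) The second claim follows from (6). Suppose that $x^*$ is a nonstationary accumulation point. Then $F(x^*)\ne0$, so only finitely many Newton steps occur. Choose a closed ball $U$ centred at $x^*$ such that $\chi\ge\gamma>0$ on $\Omega\cap U$. By Lemma 1, a gradient step from $U$ satisfies
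$$\ell_k\ge\gamma\lambda^{(k)},\qquad\delta_k\ge\sigma\gamma\ell_k.$$
The steps that start in $U$ therefore have finite total length. Since $x^*$ is an accumulation point, the iterates eventually remain in $U$. From then on, $\lambda^{(k)}\ge\min\{\lambda^{(k-1)},\lambda_0\underline\lambda\}$. Hence $\ell_k$ is bounded away from zero, which is a contradiction.

(b) Let $B$ be the ball, and put $M'=M/(1-\sqrt\kappa)$. Call a gradient step *initial* if $k=0$ or if it follows a Newton step. Counting from $j=0$, both the $j$th Newton step and the $j$th initial step are preceded by at least $j$ Newton steps. Their lengths are thus at most $M\kappa^{j/2}$, and each of these two classes has total length at most $M'$.

Apply Lemma 3, with $z=(x,\xi)$, to the compact set given by

$$x\in\Omega\cap B,\quad\theta=\Theta(x),\quad\xi-\nabla\Theta(x)\in\mathcal N(x),\quad\epsilon\le\mu\le1/\epsilon,\quad\mu^2\|\xi\|^2\le4. \tag{19}$$

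On a selected curve, Lemma 1(c) gives $1=\nabla\Theta(x)^\top\dot x=\xi^\top\dot x$. Hence $\mu\le2\|\dot x\|$, and $\int_T\mu\le4nKR$.

For a gradient iteration $k<N$, the vector
$$\xi=\nabla\Theta(x^{k+1})-\nabla\Theta(x^k)-(x^{k+1}-x^k)/\lambda^{(k)}$$
lies in $\nabla\Theta(x^{k+1})+\mathcal N(x^{k+1})$. By the curvature test, $\|\xi\|\le2\ell_k/\lambda^{(k)}$. If $\epsilon$ is small enough, it follows that

$$\theta_{k+1}\in T,\qquad\mu(\theta_{k+1})\ge\lambda^{(k)}/\ell_k. \tag{20}$$

Now let $k$ be a gradient iteration that is not initial. We have $\ell_k^2\le\lambda^{(k)}\delta_k/\sigma$ and $\lambda^{(k)}\le\lambda^{(k-1)}/\lambda_0$. Using (20) for $k$ and for $k-1$ gives, respectively,
$$\ell_k\le\frac{\mu(\theta_{k+1})\delta_k}{\sigma},\qquad\ell_k^2\le\ell_{k-1}\frac{\mu(\theta_k)\delta_k}{\sigma\lambda_0}.$$
Apply the arithmetic–geometric mean inequality to the second estimate, as in [5], and keep the better of the two bounds:

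$$\ell_k\le\frac12\ell_{k-1}+\frac{\min\{\mu(\theta_k),\mu(\theta_{k+1})\}\,\delta_k}{\sigma\lambda_0}. \tag{21}$$

If $\theta_k$ and $\theta_{k+1}$ lie in the same piece of $T$, the numerator in (21) is at most $\int_{\theta_{k+1}}^{\theta_k}\mu$, whichever way $\mu$ is monotone. They lie in different pieces for at most $K$ indices, and then $\ell_k\le2R$. The total length $S$ of the gradient steps therefore satisfies
$$S\le M'+2KR+\frac S2+\frac{4nKR}{\sigma\lambda_0}.$$
Solving for $S$ and adding the Newton steps gives the bound with $C=12nK$. The remaining claims follow from (8) and part (a).

(c) The residual norms decrease, so $F(x^k)\to0$ and $\ell_k\le M_k\to0$. For every small $r>0$, $\|F\|$ is bounded away from zero on the shell $r\le\|x-x^*\|\le2r$. Late iterates can neither enter this shell nor step across it. Hence $x^k\to x^*$.

The rest is the usual inexact Newton argument [19], as in [1, Theorem 5]. With $e^k=x^k-x^*$,
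$$F'(x^k)(e^k+d^k)=\big[F(x^k)+F'(x^k)d^k\big]-\big[F(x^k)-F'(x^k)e^k\big]=o(\|e^k\|).$$
By nonexpansiveness, $y=\mathcal P(x^k+d^k)$ satisfies $\|y-x^*\|=o(\|e^k\|)$. Near $x^*$, the quantities $\|F(x)\|$ and $\|x-x^*\|$ are comparable. Thus $\|F(y)\|=o(\|F(x^k)\|)$ and $\|y-x^k\|=O(\|F(x^k)\|)=o(M_k)$. The point $y$ is therefore accepted for all large $k$. □

**Remark 9**
If $\Omega$ is bounded, as it is for mass fractions, one ball contains all runs. Theorem 8(b) then gives a single length bound for all starting points, Krylov solvers, rate constants and time steps in the family.

## 3. TEST PROBLEMS

This section shows that the dependence on $\Lambda$, on $\varepsilon$, and on the degree and dimension is sharp, taking each separately. All runs are analysed exactly. The first examples use systems on which every Newton step is rejected, so they apply to any Krylov solver.

**Lemma 10**
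Let $\Omega$ be compact, let $f$ be a polynomial, and let $y^0,\dots,y^N\in\Omega$ satisfy
$$y^{k+1}=\mathcal P(y^k-\nabla f(y^k)),\qquad f(y^k)-f(y^{k+1})>\sigma\nabla f(y^k)^\top(y^k-y^{k+1}).$$
Run Algorithm 1 from $y^0$ on $F=(A+f/A,0,\dots,0)^\top$. For large $A$, its first $N$ steps are gradient steps with step size $1$. Moreover, $x^k\to y^k$ as $A\to\infty$ for each $k\le N$.

*Proof*
The ratio $\min_\Omega\|F\|/\max_\Omega\|F\|$ tends to $1$, so (6) excludes Newton steps. Also,
$$\Theta-A^2/2=f+f^2/(2A^2)$$
converges to $f$ uniformly on $\Omega$, together with its gradient. The strict inequalities imply $y^{k+1}\ne y^k$ and persist under small perturbations. The claim follows by induction on $k$. □

**Example 11** (the order $\sqrt\Lambda$ is attained)
For an integer $N\ge2$, let
$$\Omega=\{(u,v,w):u^2\le v\le2,\ |w|\le1\},\qquad f=N^2(v-u^2)+2Nu+w^2.$$
Consider $y=(u,u^2,w)$ with $1/N\le u\le1$ and $|w|=1/4$. By the intermediate value theorem, the equation
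$$h\big(1+2N^2+2(u-h)(2u-h)\big)=2N$$
has a root $h\in[1/(2N),1/N]$. Put $y^+=(u-h,(u-h)^2,-w)$. Direct substitution gives
$$y-\nabla f(y)-y^+=\big(N^2-h(2u-h)\big)\,\big(2(u-h),-1,0\big)\in\mathcal N(y^+).$$
Hence $y^+=\mathcal P(y-\nabla f(y))$. Furthermore,
$$f(y)-f(y^+)=2Nh,\qquad\nabla f(y)^\top(y-y^+)=2Nh-N^2h^2+\tfrac14\le2Nh.$$

Starting from $(1,1,1/4)$, we obtain $N$ steps that satisfy the hypotheses of Lemma 10 for every $\sigma\in(0,1)$. Each is longer than $1/2$. The set $\Omega$ lies in a ball of radius $3$, and $\|\nabla f\|\le5N^2$ on $\Omega$. For large $A$ we therefore have $\Lambda\le2N^2$, and the gradient steps have total length at least $N/2\ge\sqrt{\Lambda/8}$. Thus (14) has the correct order already in $\mathcal F(3,4,2)$.

**Example 12** (the orders $\ln\Lambda$ and $1/\varepsilon$ are attained on boxes)
Let $\beta=(1-\sigma)/4$, and let $\phi$ be the quadratic with $\phi(-1)=0$, $\phi(1)=1$ and $\phi'(1)=\beta$. With $E=2\beta^{-N}$, put
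$$\Omega=[0,1]^2\times[-1,1],\qquad f=E\big(u\phi(w)+v\phi(-w)\big)-\beta uv.$$
At $y=(s,0,1)$ with $\beta^{N-1}\le s\le1$, the gradient is $(E,-\beta s,E\beta s)$. Since $E\beta s\ge2$, the projected step leads to $y^+=(0,\beta s,-1)$. We have
$$f(y)-f(y^+)=(1-\beta)Es,\qquad\nabla f(y)^\top(y-y^+)=(1+2\beta)Es+\beta^2s^2\le(1+3\beta)Es,$$
and $1-\beta>\sigma(1+3\beta)$.

The problem is invariant under $(u,v,w)\mapsto(v,u,-w)$. From $(1,0,1)$, Lemma 10 therefore gives $N$ gradient steps, each longer than $2$, while $\Lambda=O(\beta^{-N})$. For every fixed $\sigma$, (15) thus has the correct order in $\mathcal F(3,6,3)$.

For Theorem 7(c), take $\Omega=[0,1]$, $f=x/N$ and $y^k=1-k/N$, with $N\ge2$. Lemma 10 gives $N$ iterates with $\chi(x^k)>1/(2N)$, while $R=\Lambda=L=1$ are admissible. Hence the order $1/\varepsilon$ cannot be improved uniformly over the family.

**Example 13** (the constant must be exponential)
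We use a Chebyshev chain of the kind introduced by Nesterov; see [20], and compare [8] for flows. Let $n\ge2$, $D\ge4$ and $q=\lfloor D/2\rfloor$, and let $T_q$ be the Chebyshev polynomial of degree $q$. Put
$$\Omega=[-1,1]\times[-2,2]^{n-1},\qquad f=x_1+W\sum_{i<n}\big(x_{i+1}-T_q(x_i)\big)^2.$$

For large $W$, every point of $\Omega$ with $f\le1$ satisfies $|x_i-T_{q^{i-1}}(x_1)|\le1/4$ for all $i$. At a stationary point in this set, the bounds on $x_2,\dots,x_n$ are inactive. Setting the derivatives with respect to $x_n,\dots,x_2$ to zero, in this order, shows that all the squares vanish. Then $\partial f/\partial x_1=1$, so $x_1=-1$.

Run either algorithm on $F=(1+\epsilon f,0,\dots,0)^\top$ from $(1,\dots,1)$. For small $\epsilon>0$, no Newton step is accepted, $f(x^k)\le1$ for all $k$, and every step has length $O(\epsilon)$. By [1, Theorem 4] or Theorem 8(a), the run reaches or accumulates at a stationary point.

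Hence $x_1^k$ passes, in order, close to all $q^{n-1}+1$ extremal points of $T_{q^{n-1}}$. There $x_n^k$ is alternately at least $1/2$ and at most $-1/2$. The path has length at least $q^{n-1}$, while $R=2\sqrt n$, $\Lambda=H=1$, and $M$ is arbitrary. The constants in (14), (15) and Theorem 8(b) must therefore be at least of order $\lfloor D/2\rfloor^{n-1}/\sqrt n$. Since $m=2n$, our upper bound is $D^{O(n)}$.

**Example 14** (the Newton steps of Algorithm 1 need not have finite length)
Let
$$F(u,v)=\big(u^2,\ u(v^2+7)\big)^\top,\qquad\Omega=[0,1]\times[-1,1],$$
and let $t\le1/2$. For $u>0$ and $v=\pm1$, the Jacobian is nonsingular and the exact Newton direction is $(-u/2,-2v)$. The full step is feasible and at least halves $\|F\|$, so (4) accepts it with $\eta_k=0$.

From $(1,1)$, Algorithm 1 with exact solves produces $x^k=(2^{-k},(-1)^k)$, which does not converge. The restriction to gradient steps in (14) and (15) is therefore necessary. By Theorem 8(b), Algorithm 2 converges or terminates on this problem from every starting point.

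## 4. SUMMARY AND CONCLUSIONS

For tame families of constrained systems, we have strengthened the global convergence theorem of Chen and Vuik to bounds that hold uniformly over the family. In a fixed ball, the worst-case length of the gradient steps grows like the square root of the stiffness on general convex sets, and like its logarithm on boxes. With a locally Lipschitz Jacobian, only $O(1/\varepsilon)$ iterates in the ball have a stationarity residual above $\varepsilon$.

Under the same Lipschitz assumption, three changes to the line search remove the dependence of the path length on the stiffness. They make every bounded run on a tame problem converge, and they preserve superlinear convergence at nonsingular solutions when the forcing terms tend to zero. For polynomial systems the constants are singly exponential in the number of variables and constraints. Example 13 shows that substantially smaller length bounds would require structure beyond a bound on the degree.
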